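# Bits per Parameter: Tight Bounds on the Optimizer State Needed for Momentum and Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how much optimizer state is needed for the two provable benefits associated with Adam's buffers: acceleration and coordinate-wise adaptivity. Our lower bounds cover every optimizer that computes its update from its state and the current gradient. It may use unlimited computation and randomness, and its weights are stored exactly at no cost.

In smooth stochastic convex optimization, let $B_0$ be the batch size up to which SGD speeds up linearly. We prove that, in high dimension, $\Theta(\log(B/B_0))$ bits per parameter are necessary and sufficient for linear speedup at batch size $B$. This holds from a polylogarithmic factor above $B_0$ up to the largest batch size at which any algorithm has linear speedup. In particular, the optimal rate over $T$ steps needs $\Theta(\log T)$ bits per parameter, so no fixed-precision scheme attains it, with or without error feedback.

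By contrast, the regret bound of AdaGrad needs $\Theta(1)$ bits per parameter. Four bits per parameter and one shared exponent suffice, while $S\ll d$ bits for $d$ parameters lose a factor polynomial in $d/S$.

## 1 Introduction

Adam [Kingma and Ba, 2015] keeps a momentum and a second-moment estimate for every parameter, and these buffers take a large share of the memory used in training. They have been compressed by factorization [Shazeer and Stern, 2018], quantization [Dettmers et al., 2022] and low-rank projection [Zhao et al., 2024]. Modoranu et al. [2024] asked whether such savings are compatible with strong guarantees. Their optimizer, MicroAdam, uses 7.2 bits per parameter, and they prove an $O(1/\sqrt T)$ stationarity rate for an analytical version of it. However, SGD attains that rate with no state at all. This leaves open the question behind their work: *how many bits does an optimizer need in order to keep its advantage over SGD?*

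**Contributions.** We answer this question for the two classical advantages.

The first is acceleration. With momentum, the number of steps keeps falling in proportion to the batch size well past the point where SGD stalls [Cotter et al., 2011; Lan, 2012]. We show that going a factor $h$ past this point costs $\Theta(d\log h)$ bits in dimension $d$. A stochastically rounded Nesterov method achieves it with $\frac12\log_2h+O(1)$ bits per parameter. Our main result is the lower bound of the same order. Since it is *superlinear* in $d$, it applies to dense quantized buffers as well as to sparse, low-rank and sketched ones.

The main obstacle is that the weights are themselves a free accumulator of infinite precision, which the optimizer can probe through the gradient. We construct convex objectives on which this accumulator cannot replace the state.

The second advantage is adaptivity to coordinates of different scales, as expressed by the regret bound of AdaGrad [Duchi et al., 2011]. We show that this costs $\Theta(d)$ bits. The cost per parameter does not depend on the horizon or on the dynamic range of the gradients.

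The two buffers therefore behave differently. A constant number of bits per parameter preserves the benefit of the second moment, while the precision of the momentum must grow with the batch size.

## 2 Related Work

We focus on work with guarantees. Anil et al. [2019] and Nguyen and Nguyen [2024] share second-moment statistics among coordinates, with bounds that depend on how well the grouping fits the problem. Tang et al. [2025] show that mantissas of logarithmic length preserve the non-convex rates of Adam and Muon. Hu et al. [2026] bound how accurately a continuous low-dimensional state can reproduce one adaptive update. These works do not give lower bounds on the convergence of general optimizers. Golovin et al. [2013] obtain per-coordinate learning rates from Morris counters. Our second algorithm builds on their idea, and adds a moving floor that makes the average counter length constant.

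Momentum is known to enlarge the useful batch size of specific methods [Cotter et al., 2011; Wang et al., 2026]. Ma and Chen [2026], Ye and Liu [2026] and Jung et al. [2026] show that gradient descent with predetermined step sizes cannot reach the accelerated rate. Their results allow exact gradients but concern one update rule. Ours uses a small amount of noise and covers arbitrary rules with bounded state.

Memory-query tradeoffs in convex optimization [Woodworth and Srebro, 2019; Marsden et al., 2022; Menart et al., 2026] charge for the iterate, and mainly concern the gap between gradient descent and cutting planes. Streaming lower bounds also charge for all memory. Braverman et al. [2020] prove a logarithmic bound for the coin problem, and Wu et al. [2026] show that Gaussian mean estimation at the optimal sample size needs order $d\log d$ bits. These bounds do not transfer directly to optimizer state, since SGD estimates a mean with none.

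Our proofs borrow several ideas. Hiding information behind a random barrier comes from Marsden et al. [2022], and Menart et al. [2026] also confine low-barrier points to a small subspace. Adding up information over time scales comes from Braverman et al. [2020]. We also use a variant of the block Krylov reduction of Chewi et al. [2023], a fingerprinting argument in the style of Bun et al. [2014], and the direct-sum method of Bar-Yossef et al. [2004]. The momentum upper bound combines linear coupling [Allen-Zhu and Orecchia, 2017] with randomized quantization [Alistarh et al., 2017].

## 3 The Model and the Algorithms

**Notation.** We write $d$ for the model size, $x_t$ for the weights, $g_t$ for the gradient received at $x_t$, and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1.** An *$S$-bit optimizer* starts from $x_1=0$ and a fixed state $s_1$. For $t=1,\dots,T$ it performs
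$$
(s_{t+1},\Delta_t)=\Phi_t(s_t,g_t,\omega),\qquad x_{t+1}=\gamma_tx_t+\Delta_t,\qquad s_t\in\{0,1\}^S,
$$
and it outputs $x_{T+1}$. The $\Phi_t$ are arbitrary measurable maps, $\omega$ is a random seed, and $\gamma_t\in[0,1]$ is a fixed weight-decay schedule. When the domain is a box, $x_{t+1}$ is clipped to the box.

The clock, the seed, the weights and all scratch space are free. The definition covers finite-precision AdamW, GaLore and MicroAdam. The map $\Phi_t$ does not read the weights. Some such restriction is unavoidable, since otherwise any state could be hidden in their low-order digits.

**Algorithm Description.** Algorithm 1 is Nesterov's method with a momentum window $W\in[1,T]$ and a rounded buffer. Let $D$ bound the norm of a minimizer, and put $\rho_0=2D/\sqrt{dT}$. To quantize a vector $u$, take the largest $\rho\in\{\rho_0,2\rho_0,4\rho_0,\dots\}$ with $\rho\le\max\{\rho_0,2|u|/\sqrt{dW}\}$. Then round each coordinate without bias to an adjacent multiple of $\rho$. Call the result $\mathcal Q(u)$.

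> **Algorithm 1: Rounded momentum**
>
> Set $v_1=0$ and $W_t=\min\{W,1+t/8\}$. Draw $t^*\in\{1,\dots,T\}$ with probabilities proportional to $W_t$. For $t<t^*$:
> 1. $v_{t+1}=\mathcal Q\big((W_t-1)(v_t/W_t-\eta g_t)\big)$. Halt if $|v_{t+1}|>30D\sqrt T$.
> 2. $x_{t+1}=x_t-\eta g_t+v_{t+1}/W_{t+1}$.
>
> At step $t^*$, move to $x_{t^*}-v_{t^*}/W_{t^*}$ and halt.

Algorithm 2 is AdaGrad on the box $[-D,D]^d$. Its accumulators lie on the grid $\mathcal A=\{2^ka_0:k\in\mathbb Z\}$, where $a_0>0$ is arbitrarily small.

> **Algorithm 2: Rounded AdaGrad**
>
> Set $a_{0,i}=a_0$ for all $i$. For $t=1,\dots,T$:
> 1. Round each $a_{t-1,i}^2+g_{t,i}^2$ without bias to an adjacent point $\tilde a_{t,i}^2$, with $\tilde a_{t,i}\in\mathcal A$.
> 2. Let $\phi_t$ be the largest point of $\mathcal A$ not exceeding $\frac1{2d}\sum_i\tilde a_{t,i}$. Set $a_{t,i}=\max\{\tilde a_{t,i},\phi_t\}$.
> 3. $x_{t+1,i}=\operatorname{clip}(x_{t,i}-Dg_{t,i}/a_{t,i})$.

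**Algorithm Intuition.** A momentum buffer carries the rounding errors of about $W$ steps. Each error should therefore have relative variance $1/W$, which costs $\frac12\log_2W$ bits per coordinate. A learning rate only needs to be correct within a constant factor. Accumulators far below the average can also be raised at little cost, so most of them lie within a few doublings of one shared value.

## 4 Convergence Guarantees

### 4.1 Acceleration

**Assumption 1.** The loss $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth. It has a minimizer $x^*$ with $|x^*|\le D$, and $f^*=f(x^*)$.

**Assumption 2.** Given the past, $\mathbb Eg_t=\nabla f(x_t)$ and $\mathbb E|g_t-\nabla f(x_t)|^2\le\sigma^2$.

**Lemma 1.** *The quantizer is unbiased, and $\mathbb E|\mathcal Q(u)-u|^2\le|u|^2/W+D^2/T$. Given $\rho$, its output takes at most $(16\sqrt W)^d$ values.*

**Theorem 1 (Rounded momentum).** *Let Assumptions 1 and 2 hold, and let $\eta=\min\{1/L,\,D/(W\sigma\sqrt T)\}$. Algorithm 1 uses $d(\frac12\log_2W+4)+O(\log(2dT))$ bits of state. With probability at least $2/3$,*
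$$
f(x_{T+1})-f^*\le500\left(\frac{LD^2}{WT}+\frac{\sigma D}{\sqrt T}\right).
$$

**Discussion.** The choice $W=1$ is SGD, and $W=T$ gives the optimal rate of Lan [2012]. For a target accuracy $\varepsilon$, define
$$
N=\frac{\sigma^2D^2}{\varepsilon^2},\qquad h=\frac{L\varepsilon}{\sigma^2}.
$$
The standard bound for SGD is $O(N+Nh)$ steps. In high dimension, the optimal number is $\Theta(N+\sqrt{Nh})$.

With batch size $B$ and per-example variance $\sigma_1^2$, we have $\sigma^2=\sigma_1^2/B$. Hence $N$ is proportional to $1/B$, and
$$
h=B/B_0,\qquad B_0=\sigma_1^2/(L\varepsilon).
$$
Linear speedup means finishing in $O(N)$ steps. SGD achieves it for $h=O(1)$, and no algorithm achieves it beyond $h=O(N)$. For $1\le h\le N$, Algorithm 1 achieves it with $W=h$.

### 4.2 Adaptivity

For gradients chosen by an adversary, define the regret
$$
\mathrm{Reg}_T=\max_{u\in[-D,D]^d}\sum_{t=1}^T\langle g_t,x_t-u\rangle .
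$$
AdaGrad guarantees $\mathrm{Reg}_T\le CD\sum_i(\sum_tg_{t,i}^2)^{1/2}$. This can improve on the bound for a scalar learning rate by a factor $\sqrt d$.

**Theorem 2 (Rounded AdaGrad).** *Suppose $|g_{t,i}|\le G$. Algorithm 2 uses $4d+O(\log(2T)+\log\log(4+G/a_0))$ bits of state. Even against an adaptive adversary,*
$$
\mathbb E\,\mathrm{Reg}_T\le10D\left(da_0+\sum_{i=1}^d\Big(\mathbb E\sum_{t=1}^Tg_{t,i}^2\Big)^{1/2}\right).
$$

**Discussion.** The horizon and the dynamic range affect only one shared exponent. The term $da_0$ can be made exponentially small at negligible cost.

## 5 Lower Bounds

### 5.1 Acceleration

**Main Result.** The logarithm in Theorem 1 is necessary, even for additive isotropic Gaussian noise.

**Theorem 3 (State needed for acceleration).** *Let $N\ge C$, $\ln^2N\le h\le N$ and $d\ge N^3$. Let the gradient noise be i.i.d. $\mathcal N(0,\sigma^2I/d)$. Suppose an $S$-bit optimizer achieves $f(x_{T+1})-f^*\le\varepsilon$ with probability at least $2/3$ for every $f$ satisfying Assumption 1. Then*
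$$
T\ \ge\ cN\min\left\{h^{1/24},\ \frac{d\ln h}{S}\right\}.
$$
*This remains true if $\Phi_t$ also receives $\lfloor\sqrt d\rfloor$ bits computed arbitrarily from all weights and gradients up to step $t$.*

The last sentence covers methods that read a few statistics of the weights, such as layer norms. Theorems 1 and 3 immediately give the following.

**Corollary 1.** *Fix a sufficiently large constant $K$. For $N$ large enough, $\ln^2N\le h\le N$ and $d\ge N^3$, the least state that guarantees accuracy $\varepsilon$ with probability $2/3$ within $KN$ steps is*
$$
\Theta(d\log h)=\Theta\big(d\log(B/B_0)\big)\text{ bits},
$$
*with constants depending only on $K$.*

**Discussion.** Taking $h=N$ shows that guaranteeing the rate $O(LD^2/T^2+\sigma D/\sqrt T)$ at every noise level takes $\Theta(d\log T)$ bits. The hard noise level is $\sigma\asymp LD\,T^{-3/2}$, where the optimal error is still $O(LD^2/T^2)$.

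The hard objective reveals a weak signal, and does so only at points where a random quadratic barrier is small. To finish in $O(N)$ steps, the optimizer must add up order $N$ noisy observations of this signal. Writing a new observation into the weights raises the barrier, and lowering it again takes many steps. Recent observations must therefore wait in the state. The state then needs $\Omega(d)$ bits about observations of age roughly $\ell$, for $\Omega(\log h)$ dyadic values of $\ell$. The barrier has rank $o(d/\log N)$, which limits its use as a hidden memory.

### 5.2 Adaptivity

**Theorem 4 (State needed for adaptivity).** *Let $S\ge1$, $d/S\ge C$ and $T\ge(d/S)^{1/5}$. For every $S$-bit optimizer on $[-1,1]^d$, there is a fixed sequence $g_1,\dots,g_T\in\{-1,0,1\}^d$ with*
$$
\mathbb E\,\mathrm{Reg}_T\ge c\left(\frac dS\right)^{1/40}\left(d+\sum_{i=1}^d\Big(\sum_{t=1}^Tg_{t,i}^2\Big)^{1/2}\right).
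$$

**Discussion.** By Theorems 2 and 4, the AdaGrad bound takes $\Theta(d)$ bits, apart from the shared exponent. No factorization, grouping or sketch with $o(d)$ bits preserves it on all inputs.

## 6 Limitations and Broader Impact

Our results are worst-case statements about convex problems. We have not optimized the constants or run experiments, and the bounds do not prescribe a bit width for a particular network.

Theorem 3 requires high dimension and a fixed batch size. It does not cover $h<\ln^2N$ or $h>N$, and in particular it leaves exact gradients open. We determine the state needed to lose only a constant factor, but not the exact loss below that threshold. We also treat acceleration and adaptivity separately.

The results suggest that compressed optimizers should be evaluated across batch sizes. A method may match its uncompressed baseline at small batch sizes simply because momentum is not needed there.

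## A Deferred Proofs

We write $\mathcal N_v=\mathcal N(0,vI/d)$ and $\|X\|=(\mathbb E|X|^2)^{1/2}$. Information is measured in nats. We use the chain rule, data processing, Pinsker's inequality and the Donsker–Varadhan inequality
$$
\mathbb E_{\mathbb Q}X\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}e^X .
$$
Comparing the volume of disjoint unit cubes with that of a ball gives
$$
\#\{z\in\mathbb Z^n:|z|\le r\sqrt n\}\le\big(\sqrt{2\pi e}\,(r+\tfrac12)\big)^n.\tag{1}
$$

### A.1 Intermediate Lemmas

*Proof of Lemma 1.* Each coordinate is unbiased with variance at most $\rho^2/4$, and $d\rho^2/4\le\max\{D^2/T,|u|^2/W\}$. By maximality, $\rho>|u|/\sqrt{dW}$. The integer vector $\mathcal Q(u)/\rho$ thus has norm at most $\sqrt{dW}+\sqrt d\le2\sqrt{dW}$. Apply (1). ∎

**Lemma 2.** *For a random vector $G$, a random variable $X$ and $v>0$,*
$$
\|\mathbb E[G\mid X]\|^2\le\frac{2v}d\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(G\mid X)\,\|\,\mathcal N_v\big).
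$$

*Proof.* Given $X$, apply Donsker–Varadhan to the function $y\mapsto(d/v)\langle\mathbb E[G\mid X],y\rangle$. ∎

We now define the barrier. Let $J,k$ be positive integers with $n=Jk\le d/2$. For $1\le i\le J$, put $\varphi_i=\pi(2i-1)/(4J)$ and $\lambda_i=\sin^2\varphi_i$. Let $\Lambda$ be diagonal, with each $\lambda_i$ repeated $k$ times and $\lambda_0=0$ repeated $d-n$ times. Let $A=U\Lambda U^\top$, where $U$ is a uniformly random orthogonal matrix.

The next lemma says that a point with a small barrier value is close to a small subspace fixed $J$ steps earlier.

**Lemma 3.** *Suppose each of $x_1,\dots,x_{T+1}$ is a fixed function of the preceding products $Ax_s$. There are subspaces $K_r$, determined by $A$ and $x_1,\dots,x_r$, with $\dim K_r\le(J+1)(T+1)$ and $K_r=\{0\}$ for $r\le0$, such that the following holds. With probability at least $1-CJT^2/k$,*
$$
\operatorname{dist}(x_t,K_r)^2\le11J^3\,\frac dn\,x_t^\top Ax_t\qquad\text{whenever }t-J\le r\le t .
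$$

*Proof.* We may assume that $JT^2/k$ is small. Define inductively
$$
V_t=\operatorname{span}\{A^jz_s:s<t,\ 0\le j\le t-s\}.
$$
By a fixed rule, choose a unit vector $z_t\perp V_t$ with $x_t\in V_t+\mathbb Rz_t$. The product $Ax_t$ can be computed from the listed generators of $V_{t+1}$. By induction, $x_t$ and $z_t$ are functions of the listed generators of $V_t$. Moreover,
$$
x_t=\sum_{s\le t}p_s(A)z_s,\qquad\deg p_s\le t-s.\tag{2}
$$
Let $K_r$ be the smallest $A$-invariant subspace containing $z_1,\dots,z_r$. Since $A$ has $J+1$ distinct eigenvalues, both $K_r$ and $V_t$ have dimension at most $(J+1)(T+1)$.

Reveal $U$ gradually. In round $t$, reveal $\tilde z_t=U^\top z_t$, and then $U\Lambda^{t+1-s}\tilde z_s$ for all $s\le t$. Each query is a function of earlier answers, so $U$ remains uniform among the orthogonal matrices consistent with the answers. Before round $t$, the answers specify exactly the restriction of $U^\top$ to $V_t$. Hence $\tilde z_t$ is uniform on the unit sphere of $(U^\top V_t)^\perp$.

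We may therefore realize $\tilde z_t$ as the normalized projection of a fresh vector $y_t\sim\mathcal N_1$ onto that subspace. This gives $\mathbb E|\tilde z_t-y_t|^2\le CJT/d$.

Let $Z$ and $Y$ have columns $\tilde z_t$ and $y_t$. Let $P_i$ project onto the $\lambda_i$-eigenspace of $\Lambda$, and put $\nu_i=\operatorname{rank}(P_i)/d\ge k/d$. Then
$$
\mathbb E|Z-Y|_F^2\le CJT^2/d,\qquad\mathbb E|Y^\top P_iY/\nu_i-I|_F^2\le CT^2/k .
$$
By Markov's inequality and a union bound, with probability at least $1-CJT^2/k$,
$$
\tfrac12\nu_iI\preceq Z^\top P_iZ\preceq2\nu_iI\qquad(0\le i\le J).
$$
On this event, (2) gives
$$
x_t^\top Ax_t\ge\frac n{2d}\sum_{s\le t}\frac1J\sum_{i=1}^J\lambda_ip_s(\lambda_i)^2,\qquad
\operatorname{dist}(x_t,K_r)^2\le2\sum_{s>r}\max_{[0,1]}p_s^2.\tag{3}
$$

For $s>r$ we have $\deg p_s<J$, so we can write $\sin\varphi\;p_s(\sin^2\varphi)=\sum_{j<J}c_j\sin((2j+1)\varphi)$. These sines are orthogonal on the nodes $\varphi_i$, which gives
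$$
\frac1J\sum_{i=1}^J\lambda_ip_s(\lambda_i)^2=\frac12\sum_jc_j^2 .
$$
The bound $|\sin((2j+1)\varphi)|\le(2j+1)|\sin\varphi|$ and Cauchy–Schwarz give $\max_{[0,1]}p_s^2\le\frac43J^3\sum_jc_j^2$. Substituting into (3) proves the claim. ∎

We next define the hard objective. For $0<\mu\le1$ and $\theta\in\mathbb R^d$, let $\psi(x)=\sqrt{1+|x|^2}$ and
$$
q(x)=\tfrac12x^\top Ax+3\mu(\psi(x)-2),\qquad
f(x)=\max_{0\le b\le1}\Big\{(1-b)q(x)-b\mu\langle\theta,x\rangle-\tfrac\mu2b^2\Big\}.
$$
The maximizer $b(x)$ is $-\langle\theta,x\rangle-q(x)/\mu$ clipped to $[0,1]$, and
$$
\nabla f(x)=(1-b(x))\nabla q(x)-b(x)\mu\theta .
$$
Call $x$ *quiet* if $|x|\le6$ and $x^\top Ax\le10\mu$.

**Lemma 4.** *Suppose $|\theta|\le2$, and the projection $x^\circ$ of $\theta$ onto $\ker A$ satisfies $|x^\circ|^2\in[0.9,1.1]$.*

1. *If $b(x)>0$, then $x$ is quiet and $|\nabla q(x)+\mu\theta|\le9\sqrt\mu$.*
2. *If $f(x)-f^*\le\mu/10$, then $x$ is quiet, $|x|\le2$ and $\langle\theta,x\rangle\ge0.3$.*
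3. *The function $f$ satisfies Assumption 1 with $L=85$ and $D=2$.*

*Proof.* If $b(x)>0$, then $q(x)<2\mu\psi(x)$, that is, $\frac12x^\top Ax+\mu\psi(x)<6\mu$. So $x$ is quiet, and $|\nabla q+\mu\theta|\le\sqrt{10\mu}+5\mu\le9\sqrt\mu$.

Next, $f^*\le f(x^\circ)\le\max\{q(x^\circ),-\mu|x^\circ|^2\}\le-0.9\mu$. If $f(x)\le-0.8\mu$, the choices $b=0$ and $b=1$ give $q(x)\le0$ and $\langle\theta,x\rangle\ge0.3$. The first of these implies $|x|\le2$ and $x^\top Ax\le6\mu$.

Finally, $f$ is a maximum of convex functions, and it is coercive because $f\ge q$. Its minimizers have norm at most $2$ by part 2. Its gradient is locally Lipschitz, and almost everywhere
$$
\nabla^2f=(1-b)\nabla^2q+\frac{\mathbf 1\{0<b<1\}}\mu(\nabla q+\mu\theta)(\nabla q+\mu\theta)^\top\preceq(4+81)I.\qquad∎
$$

### A.2 Analysis of Rounded Momentum

*Proof of Theorem 1.* Consider the iteration without halting. Define
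$$
m_t=v_t/W_t,\qquad y_t=x_t-m_t,\qquad z_t=y_t+v_t,\qquad p_t=m_t-\eta g_t .
$$
If $r_t$ denotes the rounding error, then
$$
y_{t+1}=x_t-\eta g_t,\qquad v_{t+1}=(W_t-1)p_t+r_t,\qquad z_{t+1}=z_t-\eta W_tg_t+r_t .
$$

Put $\delta_t=f(y_t)-f^*$, $e=f(x_t)-f^*$ and $\nabla=\nabla f(x_t)$. Convexity gives $\langle\nabla,x_t-x^*\rangle\ge e$ and $\langle\nabla,m_t\rangle\ge e-\delta_t$. Also $z_t=x_t+(W_t-1)m_t$. Conditionally on the past, these facts and smoothness give
$$
\begin{aligned}
\mathbb E|z_t-\eta W_tg_t-x^*|^2&\le|z_t-x^*|^2-2\eta W_t\big(W_te-(W_t-1)\delta_t\big)+\eta^2W_t^2(|\nabla|^2+\sigma^2),\\
W_t^2\,\mathbb E|p_t|^2&\le|v_t|^2-2\eta W_t^2(e-\delta_t)+\eta^2W_t^2(|\nabla|^2+\sigma^2),\\
4\eta W_t^2\,\mathbb E\delta_{t+1}&\le4\eta W_t^2e-2\eta^2W_t^2|\nabla|^2+2\eta^2W_t^2\sigma^2 .
\end{aligned}
$$
The terms in $e$ and $|\nabla|^2$ cancel when the three lines are added.

Define the potential
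$$
\Psi_t=|z_t-x^*|^2+|v_t|^2+4\eta W_{t-1}^2\delta_t .
$$
Rounding adds $\mathbb E|r_t|^2$ to each of the first two terms of $\mathbb E\Psi_{t+1}$. Since $(1+2/W)(W_t-1)^2\le W_t^2$, Lemma 1 gives
$$
(W_t-1)^2\,\mathbb E|p_t|^2+2\,\mathbb E|r_t|^2\le W_t^2\,\mathbb E|p_t|^2+2D^2/T .
$$
Moreover, $4W_t^2-4W_{t-1}^2\le W_t$ and $\eta^2W^2\sigma^2\le D^2/T$. Therefore
$$
\mathbb E\Psi_{t+1}\le\Psi_t-\eta W_t\delta_t+6D^2/T .
$$

As $\Psi_1\le3D^2$, we obtain $\eta\sum_tW_t\,\mathbb E\delta_t\le9D^2$ and $\mathbb E|v_t|^2\le9D^2$. From $W_t\ge Wt/(8T)$ we get $\sum_tW_t\ge WT/16$. Hence
$$
\mathbb E\delta_{t^*}\le\frac{144D^2}{\eta WT}\le144\left(\frac{LD^2}{WT}+\frac{\sigma D}{\sqrt T}\right).
$$
The algorithm halts in line 1 with probability at most $0.01$, and otherwise it outputs $y_{t^*}$. Markov's inequality gives the error bound.

By Lemma 1, storing $v_t/\rho$ takes $d(\frac12\log_2W+4)$ bits. A stored nonzero vector has $\rho_0\le\rho\le30D\sqrt T$. Its exponent, the index $t^*$ and a halting flag fit in $O(\log(2dT))$ bits. ∎

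### A.3 Analysis of Rounded AdaGrad

*Proof of Theorem 2.* Both $a_{t,i}$ and $\phi_t$ are nondecreasing in $t$. Nonexpansiveness of clipping and the usual telescoping sum give, on every sample path,
$$
\mathrm{Reg}_T\le\sum_i\Big(2Da_{T,i}+\frac D2\sum_t\frac{g_{t,i}^2}{a_{t,i}}\Big).
$$
Put $V=a_{t-1,i}^2+g_{t,i}^2$. Then $\sqrt V/2\le\tilde a_{t,i}\le2\sqrt V$ and $\tilde a_{t,i}\ge a_{t-1,i}$. Averaging over the rounding,
$$
\mathbb E\frac{g_{t,i}^2}{a_{t,i}}\le\frac{2g_{t,i}^2}{\sqrt V}=\frac{2\,\mathbb E[\tilde a_{t,i}^2-a_{t-1,i}^2]}{\sqrt V}\le6\,\mathbb E[a_{t,i}-a_{t-1,i}].
$$
Thus $\mathbb E\,\mathrm{Reg}_T\le5D\,\mathbb E\sum_ia_{T,i}$.

Let $O_i=\sum_t(\tilde a_{t,i}^2-a_{t-1,i}^2)$, so that $\mathbb EO_i=\mathbb E\sum_tg_{t,i}^2$. Induction on the horizon gives $a_{T,i}^2\le O_i+\max\{a_0,\phi_T\}^2$. Since $d\phi_T\le\frac12\sum_ia_{T,i}$, it follows that
$$
\sum_ia_{T,i}\le2\sum_i\sqrt{O_i}+2da_0 .
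$$
Jensen's inequality gives the regret bound.

For storage, write $a_{t,i}=2^{k_i}\phi_t$ with integers $k_i\ge0$. The average of the $\tilde a_{t,i}$ is below $4\phi_t$, so the average of the $2^{k_i}$ is below $5$. Hence $\sum_ik_i\le d\log_25$, and unary coding takes fewer than $4d$ bits. Finally, $\max_ia_{t,i}\le2(\max_ia_{t-1,i}+G)$, so the exponent of $\phi_t$ takes $O(T+\log(1+G/a_0))$ values. ∎

### A.4 Lower Bound for Acceleration

*Proof of Theorem 3.* Rescaling $x$ and $f$ preserves $N$ and $h$, so assume $L=85$ and $D=2$. With $\mu=10\varepsilon$ we have
$$
N=400\sigma^2/\mu^2,\qquad\mu=3400/(Nh).
$$
Put $R=h^{1/24}$. We may assume $T\le RN$, since otherwise there is nothing to prove. Set
$$
J=\lceil2R^2\rceil,\qquad k=\Big\lfloor\frac d{JR\ln N}\Big\rfloor,\qquad n=Jk,\qquad H=2T\sqrt d .
$$
Below, $o(1)$ refers to $N\to\infty$. The hypotheses imply
$$
h\ge R^{12}\ln N,\qquad H=o(d/R^2),\qquad JT^2/k=o(1),\qquad Th/d=o(1).\tag{4}
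$$

**Step 1: Success forces correlation with the noise.** Draw $A$ as in Lemma 3, and draw $\theta,\xi_1,\dots,\xi_T\sim\mathcal N_1$ independently. The conditions of Lemma 4 hold with probability $1-o(1)$. The optimizer receives $\nabla f(x_t)-\sigma\xi_t$.

Replace this oracle by
$$
g_t=(1-b_t)\nabla q(x_t)-b_t\mu\theta-\sigma\xi_t,\qquad b_t=\lfloor d\,b(x_t)\rfloor/d.\tag{5}
$$
By Lemma 4, each conditional mean changes by at most $9\sqrt\mu/d$. The KL divergence between the two runs is $O(Th/d)=o(1)$. So the new run succeeds with probability at least $2/3-o(1)$.

The *pattern* of a run consists of $b_1,\dots,b_T$ and all the extra bits given to the optimizer. There are at most $e^H/2$ patterns. For a fixed pattern, define the *hard-wired run* by using its values in (5) and in $\Phi_t$, whatever the iterates are.

The output of a hard-wired run is a function of $A$, $\omega$ and the vectors $b_t\mu\theta+\sigma\xi_t$. These vectors are jointly Gaussian with
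$$
Z=\theta-\frac\mu\sigma\sum_tb_t\xi_t,
$$
and uncorrelated with it. Hence $Z$ is independent of the output. Its law is $\mathcal N_v$ with $v\le401R$, so
$$
\Pr\big(\langle x_{T+1},Z\rangle>|x_{T+1}|/20\big)\le e^{-cd/R}.
$$
By (4), we can take a union bound over all patterns. The actual run is one of the hard-wired runs, so it satisfies $\langle x_{T+1},Z\rangle\le|x_{T+1}|/20$ with probability $1-o(1)$.

Let $\mathcal T=\{t:b_t>0\}\cup\{T+1\}$. With probability at least $1/2$, all of the following hold.

- **(E1)** The point $x_t$ is quiet for every $t\in\mathcal T$. Also $|x_{T+1}|\le2$ and $\langle x_{T+1},\sum_tb_t\xi_t\rangle\ge\sqrt N/100$.
- **(E2)** For $t\in\mathcal T$ and $t-J\le r\le t$, we have $\operatorname{dist}(x_t,K_r)^2\le110\mu J^3d/n$.
- **(E3)** For all real $c_1,\dots,c_T$, we have $|\sum_tc_t\xi_t|^2\le2\sum_tc_t^2$.

Here (E1) follows from Lemma 4 and the bound on $Z$. For (E2), apply Lemma 3 conditionally on $(\theta,\xi,\omega)$. For (E3), the Gram matrix of the $\xi_t$ has expected squared Frobenius distance $O(T^2/d)$ from the identity.

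By averaging, we can **fix $\theta$, $A$, $\omega$ and one pattern** such that the event
$$
E=\{\xi:\text{this pattern occurs and (E1)–(E3) hold}\}
$$
has probability at least $e^{-H}$. From now on we study the hard-wired run for this pattern, which equals the actual run on $E$. In particular, $\mathcal T$ and the $b_t$ are deterministic. By (E1) and (E3), $T\ge cN$, and hence $T\ge2R^2$.

**Step 2: A nearly Markov summary.** Put $\tau^2=1/(TR^3)$ and $\delta=\mu\tau/\sqrt T$. Let $P_A$ project onto the range of $A$. Let $[\cdot]$ round to a cubic lattice of mesh $\delta/\sqrt n$ in that range. With additional independent vectors $\zeta_t\sim\mathcal N_1$, define $w_1=\hat x_1=0$ and
$$
w_{t+1}=[\gamma_tw_t+P_A\Delta_t],\qquad\hat x_{t+1}=\gamma_t\hat x_t+\Delta_t+\tau\zeta_t .
$$
Set $M_t=(s_t,w_t)$ and $Y_t=(M_t,\hat x_t)$.

All these variables are functions of the path $(g_t,\zeta_t)_{t\le T}$. For an integer $r$, let $\mathcal F_r$ be the part of the path at times before $r$. It determines $x_t$ and $Y_t$ for $t\le r$, and it determines $K_r$.

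Let $\mathbb G$ be the law of the path, and let $\mathbb Q=\mathbb G(\cdot\mid E)$. Then $\mathrm{KL}(\mathbb Q\|\mathbb G)\le H$. **Expectations and information quantities are now taken under $\mathbb Q$.** Under this law the $\zeta_t$ are still i.i.d. and independent of $\xi$. Therefore
$$
|w_t-P_Ax_t|\le T\delta=\mu\tau\sqrt T,\qquad\|\hat x_t-x_t\|\le\tau\sqrt T.\tag{6}
$$
For $t\in\mathcal T$, (E1) gives $|w_t|\le7$. Since $\ln(1/\delta)=O(\ln N)$, (1) bounds the entropy of $M_t$ by
$$
S':=S+Cd/R.\tag{7}
$$

Define
$$
e_t=(1-b_t)\big(Aw_t+3\mu\nabla\psi(\hat x_t)-\nabla q(x_t)\big),\qquad\tilde\xi_t=\xi_t+e_t/\sigma .
$$
Then (5) becomes
$$
g_t=(1-b_t)\big(Aw_t+3\mu\nabla\psi(\hat x_t)\big)-b_t\mu\theta-\sigma\tilde\xi_t .
$$
Let $\mathbb P$ be the law of the path under which the $\tilde\xi_t$ and $\zeta_t$ are i.i.d. $\mathcal N_1$. Under $\mathbb P$, the path from time $t$ onward depends on $\mathcal F_t$ only through $Y_t$.

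The map $\nabla\psi$ is 1-Lipschitz, so (6) gives $\|e_t\|\le4\mu\tau\sqrt T$. Hence
$$
\mathcal E:=\frac d{\sigma^2}\sum_t\|e_t\|^2\le Cd/R^2 .
$$
We have $\ln(d\mathbb G/d\mathbb P)=X+(d/\sigma^2)\sum_t|e_t|^2$, where
$$
X=\sum_t\Big(\frac d\sigma\langle\xi_t,e_t\rangle-\frac d{2\sigma^2}|e_t|^2\Big).
$$
Since $e_t$ is determined by $\mathcal F_t$, we have $\mathbb E_{\mathbb G}e^X=1$. Donsker–Varadhan gives $\mathbb EX\le H$. Thus
$$
\mathrm{KL}(\mathbb Q\|\mathbb P)\le\kappa:=2H+\mathcal E\le Cd/R^2.\tag{8}
$$

**Step 3: A time scale that the state forgets.** Let $u(t)$ be the largest element of $\mathcal T$ not exceeding $t$. Define
$$
I_{t,\ell}=I\big(M_{u(t)};\mathcal F_{t-\ell}\mid\mathcal F_{t-2\ell}\big),
$$
with $I_{t,\ell}=0$ if $u(t)$ does not exist. For fixed $t$, the chain rule and (7) bound the sum of $I_{t,\ell}$ over dyadic $\ell$ by $S'$.

There are at least $c\ln R$ dyadic values in $[R,R^2]$. So there are such a value $\ell$ and a residue class modulo $\ell$ with
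$$
\ell\sum_{\substack{1\le t\le2T\\ t\text{ in the class}}}I_{t,\ell}\le\frac{CTS'}{\ln R}.\tag{9}
$$

As $t$ ranges over the class, the intervals $[t-2\ell,t-\ell)$ partition the integers. Split them into two families according to $t$ modulo $2\ell$. By (E1), one family contributes at least $\sqrt N/200$ to $\mathbb E\langle x_{T+1},\sum_sb_s\xi_s\rangle$.

Let $t_1<\dots<t_m$ index the intervals of that family that contain a time $s$ with $b_s>0$. Then $1\le t_j\le2T$ and $m\le2T/\ell$. Put $r_j=t_j-2\ell$ and $u_j=u(t_j)$, together with $u_0=1$ and $u_{m+1}=T+1$. For $1\le j\le m$,
$$
u_{j-1}\le\max\{r_j,1\}\le u_j\le t_j .
$$
Define
$$
G_j=\sum_{\substack{r_j\le s<t_j-\ell\\1\le s<u_j}}b_s\xi_s,\qquad G=\sum_{j=1}^mG_j,\qquad\Pi=(Y_{u_1},\dots,Y_{u_{m+1}}).
$$
Let $v_j\le\ell$ be the sum of $b_s^2$ over the indices in $G_j$.

The restriction $s<u_j$ omits at most one nonzero term per interval. By (E3), the omitted terms contribute at most $2\sqrt{2m}$. The noise $\hat x_{T+1}-x_{T+1}$ is centered and independent of $G$. Also $\|\hat x_{T+1}\|^2\le5$, and $\hat x_{T+1}$ is determined by $\Pi$. Therefore
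$$
\frac{\sqrt N}{200}-2\sqrt{2m}\le\mathbb E\langle\hat x_{T+1},G\rangle\le\sqrt5\,\|\mathbb E[G\mid\Pi]\|.
$$
Squaring and expanding gives
$$
cN\le\frac TR+\underbrace{\sum_j\|\mathbb E[G_j\mid\Pi]\|^2}_{\mathrm I}+\underbrace{2\sum_{i<j}\mathbb E\big\langle\mathbb E[G_i\mid\Pi],\mathbb E[G_j\mid\Pi]\big\rangle}_{\mathrm{II}}.\tag{10}
$$

**Bounding term I.** Fix $j$ with $v_j>0$, and write $r=r_j$ and $u=u_j$. Then $u>\max\{r,1\}$. For a random variable $X$, let
$$
\mathsf D(X)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(G_j\mid X)\,\|\,\mathcal N_{v_j}\big).
$$
The chain rule gives $\mathsf D(X,X')=\mathsf D(X)+I(G_j;X'\mid X)$.

Under $\mathbb P$, the law of $\Pi_{>j}$ given $\mathcal F_u$ depends only on $Y_u$. Both $G_j$ and $\Pi_{\le j}$ are determined by $\mathcal F_u$. Hence, by (8),
$$
I(G_j;\Pi\mid\Pi_{\le j})\le\mathbb E\,\mathrm{KL}\big(\mathbb Q(\Pi_{>j}\mid\mathcal F_u)\,\|\,\mathbb P(\Pi_{>j}\mid\mathcal F_u)\big)\le\kappa .
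$$
Since $\Pi_{<j}$ is determined by $\mathcal F_r$, it follows that
$$
\mathsf D(\Pi)\le\kappa+\mathsf D(\mathcal F_r)+I(G_j;M_u\mid\mathcal F_r)+I(G_j;\hat x_u\mid\mathcal F_r,M_u).\tag{11}
$$

Under $\mathbb G$, the vector $G_j$ has law $\mathcal N_{v_j}$ and is independent of $\mathcal F_r$. So $\mathsf D(\mathcal F_r)\le H$. Since $G_j$ is determined by $\mathcal F_{t_j-\ell}$, the next term of (11) is at most $I_{t_j,\ell}$.

For the last term, condition on $(\mathcal F_r,M_u)$. The vector $\hat x_u$ is $x_u+\tau\zeta_{u-1}$ plus a known vector and independent noise. By data processing, the term is at most $I(x_u;x_u+\tau\zeta_{u-1}\mid\mathcal F_r,M_u)$.

This information is at most the expected divergence of $\mathcal N(x_u,\tau^2I/d)$ from any law determined by $\mathcal F_r$. Choose the centered Gaussian with variance $1+\tau^2/d$ along $K_r$ and variance $\tau^2/d$ along $K_r^\perp$. The divergence is at most
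$$
\frac{d\,\operatorname{dist}(x_u,K_r)^2}{2\tau^2}+\frac{\dim K_r}2\ln\Big(1+\frac d{\tau^2}\Big)+\frac{|x_u|^2}2 .
$$
We have $u\in\mathcal T$ and $u-r\le2\ell\le J$, so (E2) applies. By (4), the first summand is at most
$$
Cd\cdot\frac1{Nh}\cdot R^6\cdot R\ln N\cdot TR^3\le\frac{CdR^{11}\ln N}h\le\frac{Cd}R .
$$
The other two summands are $O(R^2T\ln d)=o(d/R)$.

Thus (11) gives $\mathsf D(\Pi)\le I_{t_j,\ell}+Cd/R$. By Lemma 2, (7) and (9),
$$
\mathrm I\le\frac{2\ell}d\sum_j\Big(I_{t_j,\ell}+\frac{Cd}R\Big)\le CT\Big(\frac S{d\ln R}+\frac1R\Big).\tag{12}
$$

**Bounding term II.** Draw $\Pi$ under $\mathbb Q$, and then draw two paths independently given $\Pi$. Call their joint law $\mathbb Q^{(2)}$, and mark the second path with primes. Then
$$
\mathrm{II}=2\sum_j\mathbb E\Big\langle\sum_{i<j}G_i,\ G_j'\Big\rangle .
$$
Define $\mathbb P^{(2)}$ in the same way from $\mathbb P$. The chain rule gives $\mathrm{KL}(\mathbb Q^{(2)}\|\mathbb P^{(2)})\le2\kappa$.

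Let $\mathcal H_j$ consist of both paths before time $u_{j-1}$. It determines $\sum_{i<j}G_i$, while $G_j'$ is a sum over times in $[u_{j-1},u_j)$. Let $\tilde G_j'$ be $G_j'$ with $\tilde\xi'$ in place of $\xi'$.

By the Markov property, $\mathbb P^{(2)}$ can be generated one segment $[u_{j-1},u_j)$ at a time. First draw the segment of the second path given $Y_{u_{j-1}}$. Then draw the segment of the first path given both endpoints. So under $\mathbb P^{(2)}$, the law of $\tilde G_j'$ given $\mathcal H_j$ is $\mathcal N_{v_j}$.

The chain rule over segments and Lemma 2 now give, under $\mathbb Q^{(2)}$,
$$
\sum_j\|\mathbb E[\tilde G_j'\mid\mathcal H_j]\|^2\le4\ell\kappa/d .
$$
By Cauchy–Schwarz, $\sum_j\|\tilde G_j'-G_j'\|^2\le\ell\mathcal E/d\le\ell\kappa/d$. Hence
$$
\sum_j\|\mathbb E[G_j'\mid\mathcal H_j]\|^2\le10\ell\kappa/d .
$$
Finally, (E3) gives $|\sum_{i<j}G_i|\le\sqrt{2T}$. Therefore
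$$
\mathrm{II}\le2\sqrt{2T}\,\sqrt{10m\ell\kappa/d}\le CT/R.\tag{13}
$$

Substituting (12) and (13) into (10) yields
$$
N\le CT\Big(\frac1R+\frac S{d\ln R}\Big).
$$
Since $R=h^{1/24}$, this is the claimed bound. ∎

### A.5 Lower Bound for Adaptivity

We use the Kolmogorov–Rogozin inequality [Rogozin, 1961]. Write $\mathcal L(X,\lambda)=\sup_a\Pr(a\le X\le a+\lambda)$. For independent real random variables $X_j$ and $\lambda>0$,
$$
\mathcal L\Big(\sum_jX_j,\lambda\Big)\le C\Big(\sum_j\big(1-\mathcal L(X_j,\lambda)\big)\Big)^{-1/2}.\tag{14}
$$

*Proof of Theorem 4.* Let $C_1$ be a large integer constant. For an integer $p$, put
$$
m=p^2,\qquad n=C_1m^3,\qquad T_0=np^2,\qquad\beta=\frac1{7\sqrt n}.
$$
Choose the largest $p$ with $T_0^5\le d/S$. Then $p\asymp(d/S)^{1/40}$, and $p$ is large. We may take $T=T_0$ by setting all later gradients to zero. Divide time into $p^2$ *spans* of length $n$, and divide each span into *windows* of length $m$.

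Each coordinate $i$ independently receives a type $\Omega_i$, which includes a value $u$.

- **Burst** (probability $1/2$). Choose a uniform window and a uniform sign $u$. The gradient is $u$ in that window and $0$ elsewhere.
- **Drift** (probability $n^{-1/2}$). Choose a uniform sign $u$. The gradients are i.i.d. signs with mean $\beta u$.
- **Probe** (the remaining probability, at least $1/4$). Set $u=0$. The gradients are i.i.d., equal to $+1$ or $-1$ with probability $1/(2T)$ each, and $0$ otherwise.

The type also records the chosen window. Given all the types, all gradient entries are independent. Moreover, $\mathbb E(\sum_tg_{t,i}^2)^{1/2}\le3p$.

For one coordinate, let $r=\sum_tg_t(x_t+u)$ be the regret against $-u$. Given the type, each summand has nonnegative expectation for the stateless rules considered next.

**Step 1: Stateless rules.** Consider any rule $x_{t+1}=\operatorname{clip}(\gamma_tx_t+\varphi_t(g_t))$ with fixed functions $\varphi_t$. We claim that $\mathbb Er\ge p^2/56$. Call a window *responsive* if the sum of $|\varphi_t(1)-\varphi_t(-1)|$ over it is at least $1$.

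Suppose first that at least half of the windows are not responsive. For a burst in such a window, the trajectories for $u=1$ and $u=-1$ stay within distance $1$ throughout the window. Their average regret is at least $m/2$. Hence $\mathbb Er\ge m/8$.

Otherwise, at least a third of the spans contain $C_1m^2/4$ or more responsive windows. Consider such a span and a drift coordinate. Let $x_t'$ be the trajectory restarted from $0$ at the beginning of the span.

Across the span, the updates compose to the map $x\mapsto\Gamma x+\Sigma$ followed by clipping to a subinterval of $[-1,1]$. Here $\Gamma$ is the product of the $\gamma_t$, and $\Sigma$ is the correspondingly discounted sum of the increments.

If $\Gamma\le1/4$, the two trajectories end the span within distance $1/4$. If $\Gamma>1/4$, then given $u$, each responsive window contributes to $\Sigma$ an independent term with two values at least $1/(4m)$ apart. Each value has probability at least $1/3$. Applying (14) with $\lambda=1/(5m)$ gives $\Pr(|\Sigma|<2)\le1/4$ for $C_1$ large. When $|\Sigma|\ge2$, the composed map is constant on $[-1,1]$.

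In both cases, $\mathbb E|x_t-x_t'|\le1/4$ throughout the next span. There, $x_t'$ depends on at most $2n$ gradients, so Pinsker's inequality gives $|\mathbb E\,ux_t'|\le\sqrt{3n}\,\beta\le1/4$. Thus $\mathbb E(1+ux_t)\ge1/2$ on at least $p^2/3-1\ge p^2/4$ spans, and
$$
\mathbb Er\ge n^{-1/2}\cdot\beta\cdot\frac{np^2}4\cdot\frac12=\frac{p^2}{56}.
$$

**Step 2: A typical coordinate is nearly stateless.** Fix the seed, and let $\mathbf s=(s_2,\dots,s_{T+1})$. Since the coordinates are independent given the types,
$$
\sum_iI(\mathbf s;g_{\cdot,i}\mid\Omega)\le TS .
$$

Fix $i$ and the other types $\Omega_{-i}$. Let $\mathsf K_a$ be the law of $\mathbf s$ when coordinate $i$ receives the sequence $a\in\{-1,0,1\}^T$. This is a Markov chain whose $t$-th transition depends on $a$ only through $a_t$.

Let $I_i$ be the information between $a$ and $\mathbf s$ when $a$ has the probe distribution. Its average over $i$ and $\Omega_{-i}$ is at most $4TS/d$. By Pinsker's inequality, the mean total variation distance from $\mathsf K_a$ to the probe mixture is at most $\sqrt{I_i}$.

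Let $\mathbf 1_t$ be the sequence that is $1$ at time $t$ and $0$ elsewhere. The probe distribution gives mass at least $1/4$ to the zero sequence, and at least $1/(8T)$ to each $\pm\mathbf 1_t$. Therefore
$$
\sum_{t,\pm}\mathrm{TV}(\mathsf K_{\pm\mathbf 1_t},\mathsf K_0)\le16T\sqrt{I_i}.
$$
Coupling the chains one transition at a time gives, for every sequence $a$,
$$
\mathrm{TV}(\mathsf K_a,\mathsf K_0)\le\sum_t\mathrm{TV}(\mathsf K_{a_t\mathbf 1_t},\mathsf K_0)\le16T\sqrt{I_i}.\tag{15}
$$

Given $a$ and $\mathbf s$, the gradient vectors at different times remain independent, because each state transition constrains only one of them. So the increments $\Delta_{t,i}$ are conditionally independent, and the law of $\Delta_{t,i}$ depends only on $(t,s_t,s_{t+1},a_t)$.

Now draw $\mathbf s\sim\mathsf K_0$. For each $t$ and each $b\in\{-1,0,1\}$, independently draw $\varphi_t(b)$ from this conditional law with $a_t=b$, setting it to $0$ where the law is undefined. This defines a random stateless rule that is independent of coordinate $i$. By (15), on every input its trajectory is within total variation distance $16T\sqrt{I_i}$ of the true trajectory.

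Since $|r|\le2T$, Step 1 and Jensen's inequality give
$$
\frac1d\,\mathbb E\,\mathrm{Reg}_T\ge\frac{p^2}{56}-128\sqrt{T^5S/d}\ge\frac{p^2}{100}.
$$
This holds for every seed. On the other hand, $\mathbb E\big[d+\sum_i(\sum_tg_{t,i}^2)^{1/2}\big]\le4dp$. Some fixed gradient sequence therefore satisfies the claimed bound with the factor $p/400$. ∎
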